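# Invertibility of Student's t Density Filters with Time-Varying Location and Scatter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Relative Entropy Adaptive Density (READY) filter has been shown to forget its initialization for a single time-varying parameter with a concave log density. We study the $d$-dimensional Student's $t$ density with all location and scatter parameters time-varying, and find a sharp threshold at $\nu=1$ degree of freedom for sufficiently large Kullback-Leibler penalties. If $\nu\ge1$, the update is non-expansive for every observation, in an affine-invariant metric that we construct. Combine it with a linear prediction step in which the scatter is sufficiently persistent relative to the location. The filter is then exponentially invertible, however weak the mean reversion, for every data sequence with a bounded sample moment of some positive order. If $\nu<1$, or if the scatter is held fixed, invertibility fails for some periodic data once mean reversion is weak. The required penalty is explicit for the Cauchy density and for a score-driven version of the filter. For $d\ge2$, we also show that the normal and the $t$ with $\nu\ge1$ are the only smooth positive elliptical densities whose log likelihood is concave in the information metric. We apply the stability results to maximum likelihood estimation.

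## 1 Introduction

Economic time series tend to have heavy tails, and their level and dispersion both move over time. Observation-driven filters based on Student's $t$ distribution are designed for such data, because they discount observations that lie far from the prediction (Creal et al., 2011; Harvey and Luati, 2014). The same discounting threatens stability. Two copies of a filter that start from different values may disagree about which observations are outliers, and so may never agree about the state. Likelihood inference depends on excluding this, a property known as invertibility.

The READY filter of van Os (2023) updates a density by trading off the latest log likelihood against the Kullback-Leibler divergence (KLD) from the prediction. One of its attractions is that it updates several parameters jointly. Its invertibility theorem, however, covers one parameter, either a location or a scale, and requires concavity. It excludes both joint updating and a time-varying $t$ location.

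We show that these two difficulties should be treated together: letting the scatter move is what stabilizes the location. Our main result concerns the $t$ density in any dimension, with $\nu\ge1$ and a sufficiently large penalty. We construct a metric in which the joint update never increases the distance between two predictions, whatever the observation (Theorem 1). Under a linear prediction step with autoregressive coefficients satisfying $\phi_\mu^2\le\phi_\Sigma<1$, exponential invertibility follows for all data with a bounded sample moment of some positive order. For $\nu>1$ and correct specification, it holds even at unit roots (Theorem 2). The penalty threshold depends on neither the persistence nor the data.

For the Cauchy density and for a score-driven version of the filter, the threshold is explicit and linear in $d$. For READY with $\nu>1$, it contains a constant that we do not evaluate, and it grows exponentially in $d$. With a log-linear prediction step, a penalty of order $d$ suffices, at the price of a small amount of mean reversion (Theorem 3).

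These results have converses. For large penalties and weak mean reversion, invertibility fails if $\nu<1$ or if the scatter is fixed (Theorem 4). The $t$ distribution is also singled out by the geometry of the problem. For $d\ge2$, the normal and the $t$ with $\nu\ge1$ are the only smooth positive elliptical densities that satisfy the parameterization-free version of the concavity assumption (Theorem 5).

Two lines of work are closest to ours. The first studies invertibility through contraction conditions (Bougerol, 1993; Straumann and Mikosch, 2006; Blasques et al., 2018). These conditions usually involve the unknown data distribution, as in the multivariate $t$ location filter of D'Innocenzo et al. (2023). Lange et al. (2026) obtain data-free conditions for implicit filters with a concave log density. Donker van Heel et al. (2026) remove concavity, but need a uniform Hessian bound and, in the non-concave case, mean reversion at least proportional to the learning rate. We need neither, although we treat a specific family.

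The second line studies static robust estimation. The embedding of location and scatter in one matrix, and the role of $\nu\ge1$ for uniqueness of the estimator, are due to Kent and Tyler (1991); see Dudley et al. (2009) for general distributions and for non-uniqueness when $\nu<1$. Auderset et al. (2005) use geodesic convexity for the Cauchy likelihood, and Sra and Hosseini (2015) use cone metrics for scatter iterations. Hilbert's metric is also a familiar tool for Bayesian filters (Atar and Zeitouni, 1997). Our metric refines it by weighting ordered eigenvalues geometrically, a device that we borrow from the consensus analysis of Hendrickx and Tsitsiklis (2013).

Section 2 defines the filter, Section 3 develops the theory, Section 4 treats estimation and Section 5 concludes. The Appendix contains all proofs.

## 2 Methodology

### 2.1 The joint update of location and scatter

Let $y\in\mathbb R^d$ and $\theta=(\mu,\Sigma)$, with $\Sigma$ positive definite. For $\nu>0$, write
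$$n=\nu+d,\qquad e=y-\mu,\qquad q=e'\Sigma^{-1}e,\qquad v=\frac1{\nu+q}.$$
The $t$ density is $p(y|\theta)\propto(\det\Sigma)^{-1/2}v^{n/2}$. Given a prediction $\theta=\theta_{t|t-1}$, an observation $y=y_t$ and a penalty $\rho>0$, the READY update $\theta^+=\theta_{t|t}$ is
$$\theta^+=\operatorname*{argmax}_{\vartheta}\Big\{\log p(y|\vartheta)-\rho\,\mathcal D\big(p(\cdot|\theta)\,\|\,p(\cdot|\vartheta)\big)\Big\},\tag{1}$$
where $\mathcal D$ is the KLD. We call $a=(n+2)/\rho$ the gain.

Every update in this paper has the form
$$\mu^+=\mu+\lambda_1e,\qquad \Sigma^+=(1-\lambda_3)(\Sigma+\lambda_2ee'),\tag{2}$$
with coefficients that depend only on $q$. Throughout, $C_\nu$ denotes a sufficiently large constant that depends only on $\nu$. It can be chosen continuous in $\nu>1$.

**Proposition 1 (Form of the READY update)** *Let $\nu>0$ and $\rho\ge C_\nu d$. The first-order condition of (1) has a solution of the form (2), with $\lambda_i=av\Lambda_i(v)$. The functions $\Lambda_i$ are smooth in $(v,\nu,\rho)$ for $v\in[0,1/\nu]$, and*
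$$\|\Lambda_i-1\|_{C^1}=O(a),\qquad \|\Lambda_i-\Lambda_j\|_{C^1}=O(1/\rho),\tag{3}$$
*where the norms are taken in $v$ and the implied constants depend only on $\nu$. This solution is the unique maximizer if $\nu\ge1$. If $\nu<1$, it is the unique maximizer for all $\rho$ above a threshold depending on $(\nu,d)$.*

To compare states, put
$$z=\begin{pmatrix}y\\1\end{pmatrix},\qquad \Gamma(\theta)=\begin{pmatrix}\Sigma+\mu\mu'&\mu\\ \mu'&1\end{pmatrix},$$
so that $z'\Gamma^{-1}z=1+q$. Let $\alpha_1(A)\ge\dots\ge\alpha_{d+1}(A)$ denote eigenvalues. Hilbert's metric is
$$\Delta(\theta,\tilde\theta)=\log\frac{\alpha_1(\Gamma^{-1}\tilde\Gamma)}{\alpha_{d+1}(\Gamma^{-1}\tilde\Gamma)}.$$
It is complete and invariant under affine transformations of the data. For $\nu\ge1$, it controls the whole density, including its tails (Appendix B.1):
$$\sup_y|\log p(y|\theta)-\log p(y|\tilde\theta)|\le\tfrac n2\,\Delta(\theta,\tilde\theta).\tag{4}$$

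By (2) and (3), $\Delta(\theta,\theta^+)=O(a)$ uniformly in $y$. The update therefore has bounded influence.

### 2.2 Prediction step

Our main specification is the linear step
$$\mu_{t+1|t}=\omega+\phi_\mu\mu_{t|t},\qquad \Sigma_{t+1|t}=\Omega+\phi_\Sigma\Sigma_{t|t},\tag{5}$$
with scalar coefficients $\phi_\mu$ and $\phi_\Sigma$. We also consider the log-linear step
$$\Gamma_{t+1|t}\propto\bar\Gamma^{1/2}\big(\bar\Gamma^{-1/2}\Gamma_{t|t}\bar\Gamma^{-1/2}\big)^{\phi}\,\bar\Gamma^{1/2},\qquad 0\le\phi<1.\tag{6}$$
Here $\bar\Gamma=\Gamma(\bar\theta)$ for a long-run state $\bar\theta$, and the last diagonal entry of $\Gamma_{t+1|t}$ is normalized to one.

### 2.3 Examples

When $\lambda_1=\lambda_2=\lambda_3=\lambda$, update (2) becomes
$$\Gamma^+=(1-\lambda)\Gamma+\lambda zz'.\tag{7}$$
We call this a *moment update* with weight $w=\lambda/(1-\lambda)$.

**Example 1 (Cauchy)** *For $\nu=1$ and every $\rho>d$, the READY update is a moment update with $w=w_\rho/(1+q)$, for a constant $w_\rho>0$.*

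**Example 2 (Score-driven updates)** *Consider the update of Creal et al. (2013) with inverse Fisher scaling and learning rate $1/\rho$, and let $a<\nu$. In the parameterization $(\mu,\Sigma)$, it is (2) with $\lambda_1=\lambda_3=av$ and $\lambda_2=av/(1-av)$. In the parameterization $\Gamma$, it is the moment update with $w=a/(\nu-a+q)$.*

## 3 Theory

### 3.1 Connection with score-driven updates

By Proposition 1, the READY update agrees with both score-driven updates to first order in the gain. Moment updates are the easiest to analyze.

**Proposition 2 (Moment updates)** *Let $w>0$ be continuously differentiable and non-increasing in $q$, with $(1+q)w(q)$ non-decreasing. Then (7) is non-expansive in $\Delta$ for every $y$.*

This is the type of condition that Kent and Tyler (1991) impose in the static problem. It covers Example 1, and it covers the moment update of Example 2 when $a\le\nu-1$.

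Proposition 2 does not extend to READY by a simple perturbation argument. Hilbert's metric sees only two extreme eigenvalues, and a moment update can leave both unchanged. There is then no contraction to absorb the differences between the coefficients in (2), however small these are. We need a metric that also registers the other eigenvalues.

### 3.2 Stability

**Assumption 1 (Admissible update)** *One of the following holds.*

*(i) $\nu>1$, $\rho\ge C_\nu d^2\big(\frac{\nu+1}{\nu-1}\big)^d$, and the update is READY or the score-driven update in $(\mu,\Sigma)$.*

*(ii) $\nu=1$, $\rho>d$, and the update is READY.*

*(iii) $\nu>1$, $\rho\ge(\nu+d+2)/(\nu-1)$, and the update is the score-driven update in $\Gamma$.*

**Assumption 2 (Persistent scatter)** *The prediction step is (5), with $\Omega$ positive semidefinite, $\phi_\Sigma>0$ and $\phi_\mu^2\le\phi_\Sigma$.*

Assumption 2 holds in particular for a common coefficient $\phi_\mu=\phi_\Sigma\in(0,1]$.

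**Theorem 1 (Update stability)** *Under Assumption 1, there is an affine-invariant metric $\Delta_*$, with $\Delta\le\Delta_*\le\nu\Delta$, such that*
$$\Delta_*(\theta^+,\tilde\theta^+)\le\Delta_*(\theta,\tilde\theta)$$
*for all predictions $\theta,\tilde\theta$ and every observation $y$. Every prediction step that satisfies Assumption 2 is also non-expansive in $\Delta_*$.*

Consequently, no data sequence of any length can magnify an initial error by more than a factor $\nu$ in Hilbert's metric.

In case (i), the metric comes from a sum of two norms on tangent vectors. The first decreases whenever an error in the state changes the weight given to the observation. The second decreases with the error in the location. With suitable relative weights, the decrease of each pays for any increase of the other.

**Theorem 2 (Invertibility)** *Let Assumptions 1 and 2 hold, and run the filter on the same data from two fixed initial values.*

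*(a) Let $\Omega$ be positive definite and $\phi_\Sigma<1$. Choose $\varphi\in(\sqrt{\phi_\Sigma},1)$ and put $M_s=\sum_{k=0}^{s-1}\varphi^k(1+|y_{s-k}|^2)$. There is $c>0$, independent of the data, such that for every data sequence*
$$\Delta(\theta_{t+1|t},\tilde\theta_{t+1|t})\le\nu\,\Delta(\theta_{1|0},\tilde\theta_{1|0})\exp\Big(-c\sum_{s=1}^t\frac1{M_s}\Big).\tag{8}$$
*The convergence is exponential whenever $\limsup_T T^{-1}\sum_{t\le T}|y_t|^\delta<\infty$ for some $\delta>0$. It is almost surely exponential for stationary ergodic data with $\mathbb E\log^+|y_t|<\infty$.*

*(b) In case (i) of Assumption 1, suppose that $y_t$ has conditional density $p(\cdot|\theta_{t|t-1})$. Then the two paths converge exponentially in $\Delta$, almost surely. This includes $\Omega=0$ and $\phi_\mu=\phi_\Sigma=1$.*

Part (a) requires no form of correct specification, and part (b) requires no mean reversion. The log-linear step gives a rate that is uniform over all data, under a much weaker condition on the penalty.

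**Theorem 3 (Uniform invertibility)** *Let $\nu>1$ and $\rho\ge C_\nu d$. For the READY update with prediction step (6), and for every data sequence,*
$$\Delta(\theta_{t+1|t},\tilde\theta_{t+1|t})\le\big[\phi(1+C_\nu d/\rho^2)\big]^t\Delta(\theta_{1|0},\tilde\theta_{1|0}).\tag{9}$$
*In cases (ii) and (iii) of Assumption 1, the bound holds with $\phi$ in place of the bracket.*

For fixed $\nu$ and $d$, the mean reversion required in (9) is of the order of the squared learning rate.

### 3.3 Necessity

Both the bound on the degrees of freedom and the movement of the scatter are needed.

**Theorem 4 (Failure of invertibility)** *Fix $\nu>0$, $d\ge1$ and $\bar\theta=(\bar\mu,\bar\Sigma)$. Consider the READY filter in either of the following cases.*

*(a) $\nu<1$, and the prediction step is either (6), or (5) with $\phi_\mu=\phi_\Sigma=\phi$ and $(\omega,\Omega)=(1-\phi)\bar\theta$.*

*(b) The predicted scatter is fixed: the step is (5) with $\phi_\Sigma=0$, $\Omega=\bar\Sigma$, $\phi_\mu=\phi$ and $\omega=(1-\phi)\bar\mu$.*

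*There are a periodic data sequence and $c>0$ such that, for all sufficiently large $\rho$ and all $\phi\in[1-c/\rho,1)$, the filter has two distinct periodic paths.*

For large penalties, Theorems 2 and 4 give an equivalence. The READY filter with a linear step and a common coefficient is invertible for all bounded data and all $\phi\in(0,1)$ if and only if $\nu\ge1$.

Concavity in the parameter depends on the parameterization, whereas the READY update does not. The natural invariant replacement is concavity along geodesics of the Fisher information metric. It holds exactly when the flow along the inverse-Fisher-scaled score never lengthens a tangent vector in that metric. This property turns out to be very restrictive.

**Theorem 5 (Characterization of Student's t)** *Let $d\ge2$ and $p(y|\theta)=(\det\Sigma)^{-1/2}f(q)$, where $f$ is positive and twice continuously differentiable on $[0,\infty)$ and the Fisher information is finite. Then $\log p(y|\cdot)$ is concave along Fisher geodesics for every $y$ if and only if the family is normal or Student's $t$ with $\nu\ge1$, up to a constant rescaling of $\Sigma$.*

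Theorem 5 concerns the Fisher metric. It does not rule out stability of other families in other metrics.

## 4 Estimation

Let $\psi$ collect $\nu$, $\rho$ and the prediction parameters of the READY filter. Let $\hat\psi_T$ maximize $\sum_{t\le T}\log p(y_t|\theta_{t|t-1}(\psi))$ over a compact set $\Psi$, with the filter started from a fixed value.

**Theorem 6 (Maximum likelihood)** *Let the data be stationary and ergodic, with $\mathbb E|y_t|^\delta<\infty$ for some $\delta>0$. Suppose that one of the following holds throughout $\Psi$:*

- *Assumption 1(i) and the conditions of Theorem 2(a);*
- *the conditions of Theorem 3, with $\phi(1+C_\nu d/\rho^2)<1$.*

*(a) The filter converges exponentially almost surely, uniformly on $\Psi$, to a stationary solution $\theta_t^*(\psi)$. If $\mathbb E\log p(y_t|\theta_t^*(\psi))$ has a unique maximizer $\psi_0$, then $\hat\psi_T\to\psi_0$ almost surely.*

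*(b) In the second case, suppose in addition that $\psi_0$ is interior and that $p(\cdot|\theta_t^*(\psi_0))$ is the true conditional density. If the variance $\mathcal J$ of $\partial_\psi\log p(y_t|\theta_t^*(\psi))$ at $\psi_0$ is non-singular, then $\sqrt T(\hat\psi_T-\psi_0)\Rightarrow N(0,\mathcal J^{-1})$.*

The data need not have a finite variance, or even a finite mean in part (a). Identification and non-singularity are assumed, not proved.

## 5 Conclusion

A heavy-tailed filter can have bounded influence and still be invertible under arbitrarily weak mean reversion. For the Student's $t$ READY filter with a large penalty, this happens when the scatter is updated jointly with the location, is sufficiently persistent, and $\nu\ge1$. Below one degree of freedom, or with a fixed scatter, it can fail.

For $\nu>1$, we have not determined the smallest admissible penalty for the exact READY update, or whether the exponential dependence on $d$ in Assumption 1(i) is necessary. The density-level prediction step of van Os (2023) is also not covered. Where a numerical guarantee is needed, the score-driven update in $\Gamma$ provides one through Assumption 1(iii).

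## References

Atar, R. and O. Zeitouni (1997). Exponential stability for nonlinear filtering. *Annales de l'Institut Henri Poincaré B* **33**, 697–725.

Auderset, C., C. Mazza, and E.A. Ruh (2005). Angular Gaussian and Cauchy estimation. *Journal of Multivariate Analysis* **93**, 180–197.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Blasques, F., P. Gorgi, S.J. Koopman, and O. Wintenberger (2018). Feasible invertibility conditions and maximum likelihood estimation for observation-driven models. *Electronic Journal of Statistics* **12**, 1019–1052.

Bougerol, P. (1993). Kalman filtering with random coefficients and contractions. *SIAM Journal on Control and Optimization* **31**, 942–959.

Creal, D., S.J. Koopman, and A. Lucas (2011). A dynamic multivariate heavy-tailed model for time-varying volatilities and correlations. *Journal of Business & Economic Statistics* **29**, 552–563.

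— (2013). Generalized autoregressive score models with applications. *Journal of Applied Econometrics* **28**, 777–795.

D'Innocenzo, E., A. Luati, and M. Mazzocchi (2023). A robust score-driven filter for multivariate time series. *Econometric Reviews* **42**, 441–470.

Donker van Heel, S., R.-J. Lange, B. van Os, and D. van Dijk (2026). Gradient-based filtering under misspecification: Stability and error bounds. arXiv:2502.05021.

Dudley, R.M., S. Sidenko, and Z. Wang (2009). Differentiability of t-functionals of location and scatter. *The Annals of Statistics* **37**, 939–960.

Harvey, A. and A. Luati (2014). Filtering with heavy tails. *Journal of the American Statistical Association* **109**, 1112–1122.

Hendrickx, J.M. and J.N. Tsitsiklis (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control* **58**, 214–218.

Horn, R.A. and C.R. Johnson (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

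Kent, J.T. and D.E. Tyler (1991). Redescending M-estimates of multivariate location and scatter. *The Annals of Statistics* **19**, 2102–2119.

Lange, R.-J., B. van Os, and D. van Dijk (2026). Implicit score-driven filters for time-varying parameter models. arXiv:2512.02744.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *The Annals of Mathematical Statistics* **33**, 659–680.

Sra, S. and R. Hosseini (2015). Conic geometric optimization on the manifold of positive definite matrices. *SIAM Journal on Optimization* **25**, 713–739.

Straumann, D. and T. Mikosch (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: A stochastic recurrence equations approach. *The Annals of Statistics* **34**, 2449–2495.

van Os, B. (2023). Information-theoretic time-varying density modeling. Tinbergen Institute Discussion Paper TI 2023-037/III.

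# Appendix

We write $Z=(Y',1)'$ for a random observation $Y$, $\iota_j$ for the coordinate vectors, and $\|\cdot\|_1$ for the trace norm. We use the following facts about symmetric matrices (Horn and Johnson, 2013, Section 4.5; Bhatia, 1997, Chapters III–V).

- *Ostrowski's theorem.* If $\|D\|\le1$, then $\alpha_i(DAD')=t_i\alpha_i(A)$ with $t_i\in[0,1]$. If $D$ is invertible, then $t_i>0$.
- *Lidskii's inequality.* $\sum_i|\alpha_i(A)-\alpha_i(B)|\le\|A-B\|_1$.
- *Pinching.* Deleting off-diagonal blocks does not increase the trace norm.
- *Löwner–Heinz.* If $0\preceq A\preceq B$ and $0\le\phi\le1$, then $A^\phi\preceq B^\phi$.

## A Examples

### A.1 Example 1: Cauchy

Appendix B.2 shows that, for $\nu\ge1$, any solution of the first-order condition (B.5) is the unique maximizer. For $\nu=1$, that condition is homogeneous in the candidate matrix and equivariant under linear maps of $Z$. Under the prediction, $Z$ is proportional to an $N(0,\Gamma)$ vector.

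Take coordinates with $\Gamma=I$ and try the candidate $I+w_\rho zz'/|z|^2$. By symmetry about $z$ and a trace identity, (B.5) reduces to
$$1+\rho\,\mathbb E\frac{\chi_1^2}{\chi_1^2+(1+w_\rho)\chi_d^2}=\frac{1+\rho}{d+1},$$
with independent chi-squared variables. As $w_\rho$ runs from $0$ to $\infty$, the left side falls continuously from $1+\rho/(d+1)$ to $1$. A solution therefore exists when $\rho>d$. ∎

### A.2 Example 2: Score-driven updates

We give the standard computation for a general elliptical density, as in Theorem 5. Put $u=-2f'/f$ and take $\theta=(0,I)$. The score in the direction $(\dot\mu,\dot\Sigma)=(g,h)$ is $u\,e'g+(u\,e'he-\operatorname{tr}h)/2$. Integration by parts gives $\mathbb E[uq]=d$. The squared Fisher length is therefore
$$I_1|g|^2+\frac{I_2}2\operatorname{tr}h^2+\frac{I_2-1}4(\operatorname{tr}h)^2,\qquad I_1=\frac{\mathbb E[u^2q]}d,\quad I_2=\frac{\mathbb E[u^2q^2]}{d(d+2)}.\tag{A.1}$$

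Let $V=(d+2)I_2-d=\operatorname{Var}(uq)/d$. This is positive, because $uq$ is continuous, vanishes at $q=0$ and has mean $d$. Inverting (A.1), the scaled score has components $k_1e$ and $k_2ee'-k_3\Sigma$, where
$$k_1=\frac u{I_1},\qquad k_2=\frac u{I_2},\qquad k_3=\frac1{I_2}\Big(1+\frac{(I_2-1)(uq-d)}V\Big).\tag{A.2}$$

For the $t$ density, $u=nv$ and $qv\sim\mathrm{Beta}(d/2,\nu/2)$. Hence $I_1=I_2=n/(n+2)$ and $k_1=k_2=k_3=(n+2)v$. In the parameterization $\Gamma$, the same tangent vector is $(n+2)v(zz'-\Gamma)$. Multiplying by $1/\rho$ gives both updates. ∎

## B Proofs

### B.1 Preliminaries

**Tangent vectors.** Dots denote derivatives along a tangent vector at $\theta$, with $y$ fixed. Choose $R$ with $RR'=\Sigma$, and put $h=R^{-1}\dot\Sigma(R^{-1})'$ and $g=R^{-1}\dot\mu$. For $c>0$, define
$$\mathsf M(h,g)=\begin{pmatrix}h&g\\g'&0\end{pmatrix},\qquad H_c=\mathsf M(h,g/\sqrt c),\qquad F=\begin{pmatrix}\sqrt cR&\mu\\0&1\end{pmatrix}.$$
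Then $\Gamma_c:=\Gamma(\mu,c\Sigma)=FF'$ and $\dot\Gamma_c=FH_cF'$. The eigenvalues of $H_c$ are affine invariant and do not depend on the choice of $R$. Their range contains zero, because $H_c$ has a zero diagonal entry.

Write $\operatorname{osc}H=\alpha_1(H)-\alpha_{d+1}(H)$. Then $\Delta$ is the length metric of the norm $\operatorname{osc}H_1$. Indeed, this norm is the infinitesimal form of $\Delta$. Moreover, after normalization, the curve $\Gamma^{1/2}(\Gamma^{-1/2}\tilde\Gamma\Gamma^{-1/2})^s\Gamma^{1/2}$, $0\le s\le1$, has length $\Delta(\theta,\tilde\theta)$.

Let $\hat z$ be the unit vector in the direction of $F^{-1}z$, and put $H_z=\hat z'H_c\hat z$. Both depend on $c$. Since $|F^{-1}z|^2=1+q/c$, differentiation gives $\dot q=-(c+q)H_z$. Hence
$$\zeta:=\dot v/v=v(c+q)H_z.\tag{B.1}$$
The number $\zeta$ does not depend on $c$.

The derivative of $\log p(y|\theta)$ is $(n\zeta-\operatorname{tr}H_1)/2$. For $\nu\ge1$, both $\zeta$ and $\operatorname{tr}H_1/n$ lie between the extreme eigenvalues of $H_1$, which proves (4). For $\nu<1$, the same formula gives (4) with a larger constant.

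**Derivative of an update.** Consider (2) and any $c$ with $\lambda:=c\lambda_2\in(0,1)$. We compare the update with
$$\mu^0=\mu+\lambda e,\qquad \Sigma^0=(1-\lambda)(\Sigma+\lambda_2ee').$$
This comparison update satisfies $\Gamma_c^0=(1-\lambda)(\Gamma_c+wzz')$, where $w=\lambda/(1-\lambda)$. Define
$$\xi=\dot w/w,\qquad l=\big(1+w(1+q/c)\big)^{-1/2},\qquad L=I-(1-l)\hat z\hat z'.$$

The derivative of $\Gamma_c+wzz'$ equals $(\dot\Gamma_c-\xi\Gamma_c)+\xi(\Gamma_c+wzz')$, and that of $\log(1-\lambda)$ equals $-\lambda\xi$. The image of the tangent vector is therefore represented by
$$H_c^0=O(G-\lambda\xi I)O',\qquad G=\xi I+L(H_c-\xi I)L.\tag{B.2}$$
Here $O$ is the orthogonal matrix that relates two square roots of $\Gamma_c^0$. It maps $\hat z$ to the direction of $z^0=((e^0)'/\sqrt c,1)'$, where $e^0$ is the residual $y-\mu^0$ standardized by the root of $\Sigma^0$. We have $|e^0|^2=(1-\lambda)q/(1+\lambda_2q)\le1/v$. Taking traces gives
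$$D_0:=\operatorname{tr}H_c-\operatorname{tr}G=(1-l^2)(H_z-\xi).\tag{B.3}$$

Finally, put $f_i=\log\frac{1-\lambda_i}{1-\lambda}$ for $i=1,3$. Then $\Sigma^+=\exp(f_3)\Sigma^0$ and $y-\mu^+=\exp(f_1)(y-\mu^0)$. Using proportional square roots for $\Sigma^+$ and $\Sigma^0$, we obtain
$$h^+=h^0+\dot f_3I,\qquad g^+=\kappa(g^0-\dot f_1e^0),\qquad \kappa=\exp(f_1-f_3/2).\tag{B.4}$$

### B.2 Proposition 1

**Uniqueness for $\nu\ge1$.** Problem (1) maximizes the expected log likelihood under the mixture $Q=(\delta_y+\rho P_\theta)/(1+\rho)$. Let $v^+(Y)$ denote $v$ evaluated at a candidate $\theta^+$. The first-order condition is
$$n\,\mathbb E_Q[v^+(Y)ZZ']=\Gamma^+.\tag{B.5}$$
Since $v^+(Y)\,(\nu-1+Z'(\Gamma^+)^{-1}Z)=1$, this is equivalent to $\mathbb E_Q[v^+(Y)(ZZ'-\Gamma^+)]=0$.

Equation (B.5) says that $\Gamma^+$ is a critical point of
$$A\mapsto n\,\mathbb E_Q\log(\nu-1+Z'A^{-1}Z)+\log\det A$$
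over all positive definite $A$. When the last diagonal entry of $A$ is one, this function is minus twice the expected log likelihood, up to a constant.

Along a curve $A=(\Gamma^+)^{1/2}\exp(sB)(\Gamma^+)^{1/2}$, the second term is linear in $s$ and the first is an average of logarithms of sums of exponentials. The function is thus convex in $s$. Because $Q$ has an absolutely continuous part, it is strictly convex when $B$ is not a multiple of $I$. Any other state lies on such a curve, so a solution of (B.5) is the unique maximizer.

**Reduction to three equations.** By affine equivariance, it suffices to construct one solution for each value of $q$. We fix $\theta^+=(0,I)$ and $y=r\iota_1$, and solve for a prediction of the form
$$\mu=-\beta r\iota_1,\qquad \Sigma=\operatorname{diag}(S,U,\dots,U),\qquad U=1+\gamma,\quad S=U-\sigma r^2.$$
Put $v_+=1/(\nu+r^2)$. For $x\in[0,1]$, let
$$\delta_S=x+(1-x)S,\qquad \delta_U=x+(1-x)U,\qquad k=1+\frac{x(1-x)\beta^2r^2}{\nu\delta_S}.$$

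Apply the identity
$$A^{-n/2}B^{-1}=\frac n2\int_0^1x^{n/2-1}\big(xA+(1-x)B\big)^{-n/2-1}dx$$
to the two quadratics in $p(Y|\theta)v^+(Y)$, and complete the square. This represents $n\,p(Y|\theta)v^+(Y)$ as a mixture of $t$ densities with $\nu+2$ degrees of freedom. Component $x$ has mean $x\mu/\delta_S$ and covariance $k\operatorname{diag}(S/\delta_S,U/\delta_U,\dots,U/\delta_U)$. Its weight is $\frac n2x^{n/2-1}W(x)\,dx$, where
$$W=\delta_S^{-1/2}\delta_U^{-(d-1)/2}k^{-(\nu+2)/2}.$$

Write $\langle f\rangle=(n/2+1)\int_0^1fWx^{n/2}dx$ and $(\beta,\gamma,\sigma)=av_+(B_1,B_2,B_3)$. The first-order condition then holds if
$$\begin{aligned}
B_1\Big\langle\frac1{\delta_S}\Big\rangle&=1,\\
B_2\Big\langle\frac1{\delta_U}\Big\rangle+a(1-\nu v_+)B_1^2\Big\langle\frac{(1-x)U}{\nu\delta_S\delta_U}\Big\rangle&=1,\\
B_3\Big\langle\frac k{\delta_S\delta_U}\Big\rangle-av_+B_1^2\Big\langle\frac x{\delta_S^2}\Big\rangle&=1.
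\end{aligned}\tag{B.6}$$
These are the equations for the mean, for a transverse second moment, and for the difference between the transverse and axial second moments. For $d=1$, $U$ is an auxiliary variable, and the last two equations imply the axial one.

**Solving the equations.** The variable $r$ enters (B.6) only through
$$\beta^2r^2=a^2v_+(1-\nu v_+)B_1^2,\qquad \sigma r^2=a(1-\nu v_+)B_3.$$
We may therefore allow complex arguments with $|v_+|<3/\nu$ and $|B_i-1|<1$. On this domain, $\delta_S$, $\delta_U$ and $k$ equal $1+O(a(1-x))$, and $W=\exp O(an(1-x))$.

Under the density $(n/2+1)x^{n/2}$, the variable $(n/2+1)(1-x)$ is bounded by the standard exponential variable $-(n/2+1)\log x$. For $a$ below a constant depending only on $\nu$, it follows that $\langle1\rangle=1+O(a)$, and that $\langle f\rangle=O(1/n)$ whenever $|f|\le1-x$.

Solving each line of (B.6) for its leading $B_i$ thus defines a holomorphic map with values $1+O(a)$. By Cauchy's estimates, it is a contraction on $|B_i-1|\le1/2$. Its fixed point is holomorphic in $v_+$, real for real $v_+$, and smooth in $(\nu,\rho)$ by the implicit function theorem. Moreover, (B.6) shows that each of $B_1$, $B_2$ and $B_3-\beta B_1$ equals $\langle1\rangle^{-1}+O(a/n)$.

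The solution has the form (2), with
$$\lambda_1=\frac\beta{1+\beta},\qquad \lambda_2=\frac\sigma{(1+\beta)^2},\qquad \lambda_3=\frac\gamma{1+\gamma}.$$
The ratios $\lambda_i/(av_+)$ therefore equal $1+O(a)$ and differ from one another by $O(a/n)=O(1/\rho)$.

Since $q=(1+\beta)^2r^2/S$, we have
$$\frac v{v_+}=\frac S{\nu v_+S+(1+\beta)^2(1-\nu v_+)}=1+O(a).$$
By Rouché's theorem, the map $v_+\mapsto v$ has a holomorphic inverse on $|v|<2/\nu$. It is increasing on $[0,1/\nu]$ and fixes both endpoints. Every $q\ge0$ is thus attained, and Cauchy's estimates give (3).

**Uniqueness for $\nu<1$.** Take the prediction $\theta=(0,I)$ and a candidate $\vartheta$ with matrix $A=\Gamma(\vartheta)$. The expectation $\mathbb E_\theta\log(x'Z)^2$ is bounded below over unit vectors $x$. Also, $\det A\ge\alpha_1(A)\alpha_{d+1}(A)^d$ and $\alpha_1(A)\ge1\ge\alpha_{d+1}(A)$. Consequently,
$$2\mathcal D\ge\log\alpha_1(A)-\nu\log\alpha_{d+1}(A)-C\ge\nu\Delta(\theta,\vartheta)-C.$$

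The KLD is continuous, is positive away from $\theta$, and has a positive definite Hessian at $\theta$. The log likelihood is Lipschitz in $\Delta$ and has locally bounded second derivatives, both uniformly in $y$. For large $\rho$, a maximizer therefore exists, and all maximizers lie in a fixed convex neighborhood of $\theta$ on which the objective is strictly concave. The solution constructed above lies in that neighborhood. ∎

### B.3 Proposition 2

Take $c=1$, so that the update is its own comparison update. We have $\xi=-(1+q)(w'/w)H_z$, where $w'$ is the derivative in $q$. By the assumptions on $w$, $\xi$ lies between $0$ and $H_z$, and hence between the extreme eigenvalues of $H_1$.

By Ostrowski's theorem, passing from $H_1$ to $G$ in (B.2) moves every eigenvalue towards $\xi$. Thus $\operatorname{osc}H_1^0=\operatorname{osc}G\le\operatorname{osc}H_1$. Integrating along curves proves the claim. ∎

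### B.4 Theorem 1

In cases (ii) and (iii), take $N=\operatorname{osc}H_1$ and $\Delta_*=\Delta$. Proposition 2 handles the update, and Step 5 below handles the prediction.

Consider case (i), and put $b=(\nu-1)/(\nu+1)$. All constants in this proof depend only on $\nu$. By Proposition 1 and Example 2, the coefficients are $\lambda_i=av\Lambda_i(v)$, with
$$a\le\varepsilon,\qquad \|\Lambda_i-1\|_{C^1}\le\varepsilon,\qquad \varepsilon=\varepsilon_0b^d/d.$$
We can make $\varepsilon_0$ as small as we wish by increasing $C_\nu$.

**Step 1: the norm.** For symmetric $H$, define
$$P(H)=\sum_{i=1}^{d+1}b^{i-1}\max\{\alpha_i(H),0\},\qquad N_1(H)=P(H)+P(-H).$$
The function $P$ is a positive combination of the convex functions $\max_\Pi\operatorname{tr}(\Pi H)$, where $\Pi$ ranges over orthogonal projections of rank at most $k$. Hence $N_1$ is a norm. It satisfies
$$|N_1(A)-N_1(B)|\le\sum_i|\alpha_i(A)-\alpha_i(B)|\le\|A-B\|_1.\tag{B.7}$$

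Put $c_1=\Lambda_1(0)/\Lambda_2(0)=1+O(\varepsilon)$ and $c_2=c_1/4$. Our norm on tangent vectors is
$$N(h,g)=N_1(H_{c_1})+\eta\|H_{c_2}\|_1,\qquad \eta=\eta_0b^d/d.$$
We will choose first $\eta_0$ and then $\varepsilon_0$ small.

For a matrix with a zero diagonal entry, $\operatorname{osc}\le N_1\le\frac{\nu+1}2\operatorname{osc}$ and $\|\cdot\|_1\le(d+1)\operatorname{osc}$. By Ostrowski's theorem, replacing $H_1$ by $H_c$ changes each eigenvalue by a factor between $1$ and $1/c$. Since $(\nu+1)/2<\nu$, a constant multiple of $N$ therefore lies between $\operatorname{osc}H_1$ and $\nu\operatorname{osc}H_1$. Let $\Delta_*$ be its length metric.

It remains to show that $N$ does not increase. Changing the sign of the tangent vector if necessary, assume $\zeta\ge0$. For $c\in\{c_1,c_2\}$, the definitions and (B.1) give
$$\xi=\zeta(1+O(\varepsilon v)),\qquad H_z-\xi=\zeta\,\frac{\nu-c+O(\varepsilon)}{c+q},\qquad 1-l^2=av(c+q)(1+O(\varepsilon)).$$
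Hence, by (B.3),
$$D_0=av\zeta(\nu-c+O(\varepsilon)),\qquad \lambda\xi=av\zeta(c+O(\varepsilon)).\tag{B.8}$$

We also need the function
$$\tau(s)=\|\mathsf M(h^+,sg^+/\sqrt{c_1})\|_1.$$
It is even and convex, and so is non-decreasing on $[0,\infty)$. Let $m\ge0$ be its right derivative at $2$.

**Step 2: the first norm decreases under the comparison update.** Take $c=c_1$ and write $H=H_{c_1}$. We claim that
$$N_1(H^0_{c_1})\le N_1(H)-\tfrac{\nu-1}4\,b^d\,av\zeta.\tag{B.9}$$
If $\zeta=0$, then $G=LHL$ and the claim follows from Ostrowski's theorem.

Otherwise $H_z>\xi>0$, so the number $k$ of eigenvalues of $H$ above $\xi$ is at least one. In passing to $G$, these $k$ eigenvalues decrease but stay above $\xi$. The others increase but do not exceed $\xi$. The total decrease exceeds the total increase by $D_0$. Since the weights $b^{i-1}$ are decreasing,
$$P(G)\le P(H)-b^{k-1}D_0,\qquad P(-G)\le P(-H).$$

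Now subtract $\lambda\xi I$, where $0<\lambda\xi<\xi$. This lowers $P(G)$ by at least $\lambda\xi\sum_{i\le k}b^{i-1}$ and raises $P(-G)$ by at most $\lambda\xi/(1-b)$. Therefore
$$N_1(H^0_{c_1})-N_1(H)\le-b^{k-1}\Big(D_0-\frac b{1-b}\lambda\xi\Big).$$
Since $b/(1-b)=(\nu-1)/2$ and $k\le d+1$, (B.8) gives (B.9).

**Step 3: the first norm under the actual update.** Keep $c=c_1$. The functions $\Lambda_i-c_1\Lambda_2$ are $O(\varepsilon)$ in $C^1$. By the choice of $c_1$, the one with $i=1$ vanishes at $v=0$. Using $\dot f_i=\zeta v\,\partial_vf_i$, we find
$$\dot f_1=O(\varepsilon av^2\zeta),\qquad \dot f_3=O(\varepsilon av\zeta),\qquad \kappa=1+O(\varepsilon av).$$
By (B.4) and $|e^0|\le v^{-1/2}$, the matrix $\mathsf M(h^+,g^+/(\kappa\sqrt{c_1}))$ is within $Cd\varepsilon av\zeta$ of $H^0_{c_1}$ in trace norm.

Multiplying its off-diagonal block by $\kappa$ is a congruence by $\operatorname{diag}(I,\kappa)$. By Ostrowski's theorem, this moves either all eigenvalues towards zero or all away from zero, without changing signs. Their total displacement is thus $|\tau(1)-\tau(1/\kappa)|$, which is at most $C\varepsilon av\,m$ by convexity. Combining (B.7) and (B.9) gives
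$$N_1(H^+_{c_1})\le N_1(H_{c_1})-\Big(\tfrac{\nu-1}4b^d-Cd\varepsilon\Big)av\zeta+C\varepsilon av\,m.\tag{B.10}$$

**Step 4: the second norm.** Now take $c=c_2$ and write $H=H_{c_2}$. For this comparison update,
$$f_i=-av\big(\tfrac34+O(\varepsilon)\big),\qquad \dot f_i=O(av\zeta),\qquad 1/\kappa\ge1+av/4.$$
Convexity of $\tau$ gives
$$\|H^+_{c_2}\|_1=\tau(2)\le\tau(2/\kappa)-av\,m/2.\tag{B.11}$$
We claim that
$$\tau(2/\kappa)\le\|H\|_1+Cd\,av\zeta.\tag{B.12}$$
If $\zeta=0$, the left side is $\|LHL\|_1$ and the claim is immediate. Let $\zeta>0$, and write $\iota=\iota_{d+1}$.

By (B.4), $\tau(2/\kappa)$ is the trace norm of
$$H^0_{c_2}+\dot f_3(I-\iota\iota')-\dot f_1\big(z^0\iota'+\iota(z^0)'-2\iota\iota'\big).$$
Decompose $\iota$ into $z^0/|z^0|^2$ and a part orthogonal to $z^0$, and apply the rotation in (B.2). Up to terms of trace norm $O(d\,av\zeta)$, the matrix becomes
$$\hat H+x(\hat zj'+j\hat z'),\qquad \hat H=G+D_0\hat z\hat z',$$
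where $j\perp\hat z$, $|j|\le1$ and $|x|=|\dot f_1||z^0|\le Ca\sqrt v\,\zeta$.

The term in $x$ is too large for the triangle inequality when $v$ is small. We show that it costs only its square. With $\Pi=I-\hat z\hat z'$, equations (B.2) and (B.3) give
$$\hat H=lH+(1-l)(\Pi H\Pi+H_z\hat z\hat z').$$
Put $\tilde x=x/(1-l)$. The matrix $H_z\hat z\hat z'+\tilde x(\hat zj'+j\hat z')$ has trace norm
$$\sqrt{H_z^2+4\tilde x^2|j|^2}\le H_z+2\tilde x^2/H_z.$$
By pinching, $\|\Pi H\Pi\|_1+H_z\le\|H\|_1$. Consequently,
$$\|\hat H+x(\hat zj'+j\hat z')\|_1\le\|H\|_1+\frac{2x^2}{(1-l)H_z}.$$
Since $1-l\ge(1-l^2)/2\ge a/C$ and $H_z\ge\zeta$, the last term is at most $Cav\zeta$. This proves (B.12).

Combining (B.10)–(B.12), we obtain
$$N(h^+,g^+)-N(h,g)\le-av\Big[\Big(\tfrac{\nu-1}4b^d-Cd\varepsilon-Cd\eta\Big)\zeta+\Big(\frac\eta2-C\varepsilon\Big)m\Big].$$
Choose $\eta_0$ small, and then $\varepsilon_0$ small relative to $\eta_0$. For tangent vectors of either sign, it follows that
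$$N(h^+,g^+)\le N(h,g)-\tfrac{\nu-1}8\,b^d\,av|\zeta|.\tag{B.13}$$

**Step 5: the prediction.** Let $\Sigma_p=\Omega+\phi_\Sigma\Sigma$, $D=\sqrt{\phi_\Sigma}\,\Sigma_p^{-1/2}\Sigma^{1/2}$ and $\gamma=\|D\|\le1$. Step (5) maps $(h,g)$ to $(DhD',\,\phi_\mu\phi_\Sigma^{-1/2}Dg)$.

This map is the composition of $(h,g)\mapsto(\gamma^2h,\gamma g)$ with a congruence of $H_c$ by the contraction $\operatorname{diag}(D/\gamma,\,\phi_\mu\phi_\Sigma^{-1/2})$. The congruence does not increase $N$, by Ostrowski's theorem.

The norm $N$ is even in $h$ and $g$ separately, so convexity gives $N(\gamma^2h,\gamma g)=\gamma N(\gamma h,g)\le\gamma N(h,g)$. The prediction therefore multiplies $N$ by at most
$$\gamma\le\big(1-\alpha_{\min}(\Omega)/\|\Sigma_p\|\big)^{1/2}\le1.\tag{B.14}$$
Integrating (B.13) and (B.14) along curves completes the proof. ∎

### B.5 Theorem 2

Join the initial values by a curve of Hilbert length $\Delta(\theta_{1|0},\tilde\theta_{1|0})$, and run the filter from each of its points. Let $\mathcal L_t$ be the $\Delta_*$-length of the curve of predictions at time $t$. Then $\mathcal L_1\le\nu\Delta(\theta_{1|0},\tilde\theta_{1|0})$, and $\mathcal L_t$ is non-increasing.

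**(a)** All coefficients in (2) lie in $[0,1]$. Hence $|\mu^+|\le|\mu|+|y|$ and $\Sigma^+\preceq\Sigma+ee'$, which give
$$|\mu_{t+1|t}|^2\le|\phi_\mu||\mu_{t|t-1}|^2+C(1+|y_t|^2),$$
$$\|\Sigma_{t+1|t}\|\le\phi_\Sigma\|\Sigma_{t|t-1}\|+2|\mu_{t|t-1}|^2+C(1+|y_t|^2).$$
For large $A$, the function $V(\theta)=\|\Sigma\|+A|\mu|^2$ therefore satisfies
$$V(\theta_{t+1|t})\le\varphi V(\theta_{t|t-1})+C(1+|y_t|^2).\tag{B.15}$$
Since $M_t\ge1$, we have $\|\Sigma_{t+1|t}\|\le CM_t$ along the whole curve. By (B.14), $\mathcal L_{t+1}\le\exp(-c/M_t)\mathcal L_t$, which proves (8). The constant $c$ is uniform over compact sets of initial values and admissible static parameters.

Under the sample moment condition, we may take $\delta\le2$. By subadditivity, the averages of $M_t^{\delta/2}$ are bounded. By Jensen's inequality, the averages of $1/M_t$ are then bounded away from zero.

For stationary ergodic data with a logarithmic moment, $\bar M_t=\sum_{k\ge0}\varphi^k(1+|y_{t-k}|^2)$ is almost surely finite and dominates $M_t$. The ergodic theorem applied to $1/\bar M_t$ gives the claim.

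**(b)** Every point $\theta$ of the curve at time $t$ is within Hilbert distance $\mathcal L_1$ of $\theta_{t|t-1}$. By (4), the conditional density of $y_t$ is at least $\exp(-n\mathcal L_1/2)\,p(\cdot|\theta)$.

Under $p(\cdot|\theta)$, we have $v|\zeta|=v^2|\tilde e'h\tilde e+2\tilde e'g|$, where $\tilde e$ is a standard $t$ vector. The expectation of this quantity is a norm on $(h,g)$ that does not depend on $\theta$, so it dominates a constant multiple of $N$.

Taking conditional expectations in (B.13) and integrating along the curve gives $\mathbb E[\mathcal L_{t+1}\mid y_1,\dots,y_{t-1}]\le(1-c')\mathcal L_t$ for a constant $c'>0$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

### B.6 Theorem 3

Use (B.2) and (B.4) with $c=1$. By (3),
$$\xi=H_z\big(1-(\nu-1)v\big)\big(1+O(av)\big).$$
When $a$ is below a constant depending on $\nu$, this lies between $0$ and $H_z$. As in Proposition 2, $\operatorname{osc}H_1^0\le\operatorname{osc}H_1$.

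The second bound in (3) gives $f_i=O(av/\rho)$ and $\dot f_i=O(av|\zeta|/\rho)$. Both $|\zeta|$ and $|g^0|$ are at most $\operatorname{osc}H_1$, and $|e^0|\le v^{-1/2}$. By (B.4), the operator norm of $H_1^+-H_1^0$ is therefore $O(a/\rho)\operatorname{osc}H_1$, uniformly in $d$. The update is thus $(1+C_\nu d/\rho^2)$-Lipschitz in $\Delta$. In cases (ii) and (iii), it is non-expansive by Proposition 2.

By the Löwner–Heinz inequality, $rA\preceq B\preceq sA$ implies $r^\phi A^\phi\preceq B^\phi\preceq s^\phi A^\phi$. Step (6) is therefore $\phi$-Lipschitz, and composition gives the result. ∎

### B.7 Theorem 4

**(a)** Choose radii with $\sum_{j=1}^dr_j^{-2}=1$ and $r_1^2<2-\nu$. Then $r_j^2>2$ for $j\ge2$. Let $Q$ put mass $(\nu+r_j^2)/(2nr_j^2)$ on each of the points $\pm r_j\iota_j$. These masses sum to one, and $(0,I)$ is a critical point of $\ell_Q(\theta)=\mathbb E_Q\log p(Y|\theta)$.

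By symmetry, the Hessian at this point has no location-scatter block. Its location block is $\operatorname{diag}(2/(\nu+r_j^2)-1)$, which has one positive entry and $d-1$ negative entries. Along $\Sigma=\exp(sh)$, with $h\ne0$, the second derivative is
$$-\tfrac n2\,\mathbb E_Q\big[v|hY|^2-v^2(Y'hY)^2\big]\le-\tfrac{n\nu}2\,\mathbb E_Q\big[v^2|hY|^2\big]<0.$$
The critical point is thus non-degenerate, with exactly one positive direction. Such a point persists when the masses are perturbed to rational numbers. Let the data repeat a list of length $k$ whose empirical distribution is the perturbed $Q$.

Let $\mathcal F$ be the filter map over one period, and let $\mathcal I$ be the Fisher information. Proposition 1 and Example 2 give, in $C^1$ near the critical point,
$$\frac\rho k\big(\mathcal F(\theta)-\theta\big)=\mathcal I(\theta)^{-1}\nabla\ell_Q(\theta)+O\big(\rho^{-1}+\rho(1-\phi)\big).$$
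For large $\rho$ and small $\rho(1-\phi)$, the map $\mathcal F$ therefore has a fixed point at which $\det(I-D\mathcal F)<0$.

On the other hand, $\mathcal F$ is continuous and maps a compact convex set containing this point into its interior. For (5), take $\{\Sigma\succeq\Omega/2,\ V(\theta)\le R\}$ with $R$ large, and use (B.15). For (6), bounded influence allows us to take a large Hilbert ball around $\bar\theta$. This ball is convex in the coordinates given by the traceless part of $\log(\bar\Gamma^{-1/2}\Gamma\bar\Gamma^{-1/2})$.

The Brouwer degree of $\mathrm{id}-\mathcal F$ on such a set is $+1$, whereas the fixed point just found has index $-1$. There must be a second fixed point. The two fixed points generate distinct periodic paths.

**(b)** By equivariance, take $\bar\Sigma=I$, so that the state is $\mu$ alone. Let the data alternate between $\pm r\iota_1$, with $r^2>\nu$. The expected log likelihood has a critical point at $\mu=0$, with Hessian $nv(2vr^2\iota_1\iota_1'-I)$. This matrix is non-singular and has exactly one positive eigenvalue. The argument of part (a) applies, with a large ball as the invariant set. ∎

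### B.8 Theorem 5

Along a gradient flow, the squared length of a transported tangent vector changes at twice the rate given by the Riemannian Hessian. Geodesic concavity is therefore equivalent to the flow along (A.2) never increasing Fisher lengths.

**Only the normal and the $t$ are possible.** Take $\Sigma=I$ and $e=\sqrt q\,\iota_1$ with $q>0$. Consider the tangent vector $h=x(\iota_1\iota_2'+\iota_2\iota_1')$, $g=s\iota_2$, for which $\dot q=0$.

Differentiating the flow shows that $x$ and $s$ change at rates $-k_2(qx/2+\sqrt q\,s)$ and $(k_3/2-k_1)s$, respectively. By (A.1), the squared length $I_1s^2+I_2x^2$ changes at rate
$$-u(\sqrt q\,x+s)^2-I_1(k_1-k_3)s^2.$$
Concavity therefore forces $u\ge0$ and $k_1\ge k_3$ for all $q>0$.

By (A.2), $k_3=2/V+Buq$ for a constant $B$. If $u$ vanished at some $q>0$, we would have $k_1=0<k_3$ there. Hence $u>0$.

Formula (A.2) also gives
$$\mathbb E[k_1uq]=d=\mathbb E[k_3uq].$$
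The continuous non-negative function $(k_1-k_3)uq$ thus has mean zero, and so $k_1=k_3$ everywhere. This says that
$$u\,(1/I_1-Bq)=2/V\qquad\text{for all }q>0.$$
Positivity of $u$ requires $B\le0$. Integrating $u=-2f'/f$ gives a normal density if $B=0$ and a $t$ density if $B<0$, up to rescaling.

**Which of these are concave.** Write $H=H_1$. For the $t$ density, (A.1) is a positive multiple of $\operatorname{tr}H^2-(\operatorname{tr}H)^2/n$. The flow is an infinitesimal moment update with $\xi=\zeta$.

To first order in $\lambda$, (B.2) changes $\operatorname{tr}H$ by $-\lambda n\zeta$. It changes $\operatorname{tr}H^2$ by
$$-2\lambda\big[(1+q)(|H\hat z|^2-\zeta H_z)+\zeta\operatorname{tr}H\big].$$
The change in squared Fisher length is therefore a negative multiple of
$$|H\hat z|^2-\frac{1+q}{\nu+q}H_z^2.$$
For $\nu\ge1$, this expression is non-negative by the Cauchy–Schwarz inequality. For $\nu<1$ and $q>0$, it is negative when $H\hat z=\hat z$. Such an $H$ with zero last diagonal entry exists, because $\hat z\ne\iota_{d+1}$.

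For the normal density, the squared length is $\operatorname{tr}H^2/2$ and $\xi=0$. The change is $-\lambda(1+q)|H\hat z|^2\le0$. ∎

### B.9 Theorem 6

**(a)** Start the filter from the fixed initial value at time $-k$, and compare it with the filter started at time $-k-1$. By bounded influence, their states at time $-k$ lie in a compact set that depends on neither the data nor $\psi$.

By (8), with $\bar M_s$ in place of $M_s$, or by (9), their distance at time $t$ is almost surely exponentially small in $k$, uniformly on $\Psi$. The backward iterates therefore converge uniformly to a stationary ergodic solution $\theta_t^*(\psi)$ that is continuous in $\psi$. The same bounds show that the initialized filter converges to it exponentially and uniformly.

By (4), the initialized and stationary log likelihoods differ by an almost surely bounded amount, uniformly in $T$ and $\psi$.

Under (5), we have $\Sigma_t^*\succeq\Omega$ and $V(\theta_t^*)\le C\bar M_{t-1}$, where $\bar M_t$ has a moment of positive order. Under (6),
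$$\Delta(\theta_{t+1|t},\bar\theta)\le\phi\big(\Delta(\theta_{t|t-1},\bar\theta)+Ca\big),$$
so the states stay in a fixed compact set. In both cases, $\mathbb E\sup_\psi|\log p(y_t|\theta_t^*(\psi))|<\infty$. The uniform ergodic theorem of Ranga Rao (1962) gives almost sure uniform convergence of the average log likelihood to its expectation. Consistency follows from compactness and uniqueness of the maximizer.

**(b)** The quantities $v$, $ve$ and $vee'$ are smooth functions of $(\theta,\nu)$ and of the direction $z/|z|$, which ranges over a subset of the unit sphere. They extend smoothly to the whole sphere. By Proposition 1, the one-step filter map therefore has derivatives of every order in $(\theta,\psi)$ that are bounded on compact sets, uniformly in $y$.

By the proof of Theorem 3, products of its Jacobians in $\theta$ decay geometrically. Each derivative of the filtered state in $\psi$ obeys a linear recursion with these Jacobians, forced by a polynomial in lower derivatives with bounded coefficients. By induction, derivatives up to order three are uniformly bounded.

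Geometric convergence in the supremum norm, together with a bound in $C^3$, gives geometric convergence in $C^2$ on a ball around $\psi_0$, by interpolation. Hence $\theta_t^*$ is twice continuously differentiable with bounded derivatives, and the derivatives of the initialized filter approach them geometrically.

On the compact state set, derivatives of $\log p(y|\theta)$ in $(\theta,\nu)$ up to order three are bounded by $C(1+\log(1+|y|))$. This bound has moments of all orders. The effect of initialization on the summed score and Hessian is therefore almost surely bounded.

Under correct specification, the stationary scores at $\psi_0$ form a square-integrable ergodic martingale difference sequence, and the expected Hessian is $-\mathcal J$. The martingale central limit theorem, the uniform ergodic theorem for the Hessian and a Taylor expansion of the likelihood equation give the stated limit. ∎
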